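# NEAR INSTANCE-OPTIMAL DUALITY CERTIFICATES IN MULTIOBJECTIVE FRACTIONAL PROGRAMMING

Claude

*Autonomous unpublished manuscript*

Finite sets of primal and dual solutions that certify each other up to a relative error $\varepsilon$ are studied for programs with $k$ convex-concave ratios on a compact convex set, with all numerators and denominators in $[1,M]$. Let $L=\log(2kM/\varepsilon)$. A certificate is found by solving $O(k^5L^3N)$ scalar convex subproblems, where $N$ is the size of the smallest certificate of the given problem at an accuracy finer by a factor $O(k^3L)$. No constraint qualification is needed. For a common denominator, and hence for convex multiobjective programs, certificates are inner and outer approximations of the efficient frontier. For distinct denominators they describe the whole dual problem, and this cannot be relaxed: a frontier may have a certificate of size $4k$ although every deterministic method needs $\exp(\Omega(\sqrt k))$ subproblems on some such problem.

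**Keywords.** Multiobjective programming, fractional programming, duality, Pareto set approximation, instance optimality.

## 1. Introduction

Gulati and Ahmad (1998) attached to a multiobjective fractional program a Mond-Weir type dual with unnormalized multipliers, and matched each efficient solution with a dual solution without a constraint qualification. Such theorems treat one efficient solution at a time. To solve the problem one must describe all of them, and the dual must show that none has been missed. We ask how much work this takes, compared with the shortest such proof for the problem at hand.

Most known bounds concern the worst case. Papadimitriou and Yannakakis (2000) showed that $O((\varepsilon^{-1}\log M)^{k-1})$ solutions represent any frontier with values in $[1,M]$. Rote (1992) and Ararat, Ulus and Umer (2024) obtained the order $\varepsilon^{-(k-1)/2}$ for convex problems with two and with $k$ objectives, respectively. Dobkin, Edelsbrunner and Yap (1986) reconstructed a polytope with a number of probes linear in its numbers of vertices and facets, but this says nothing about a set that is only close to a simple polytope. Clarkson (1993) found approximations of nearly minimum size for polytopes that are given explicitly.

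The closest work is that of Daskalakis, Diakonikolas and Yannakakis (2016). They proved that for two objectives the Chord algorithm solves at most a logarithmic factor more weighted-sum problems than the given instance requires. Their analysis is planar. We know of no earlier bound of this kind for three or more objectives.

Our primal problem is

$$(VFP)\qquad \text{Minimize }\ F(x)=\left[\frac{f_1(x)}{h_{\pi(1)}(x)},\dots,\frac{f_k(x)}{h_{\pi(k)}(x)}\right]\quad\text{subject to }\ x\in X.$$

Here $h_1,\dots,h_m$, $m\le k$, are the distinct denominators. The set $X$ is nonempty, compact and convex. On $X$ the $f_j$ are continuous and convex, the $h_l$ are continuous and concave, and all take values in $[1,M]$. The dual is

$$(VD)\qquad \text{Maximize }\ v\quad\text{subject to }\ \sum_j u_j\big(f_j(x)-v_jh_{\pi(j)}(x)\big)\ge0\ \ (x\in X),\quad u,v\ge0,\ u\ne0 .$$

For convex data, the constraints of the Mond-Weir type dual imply this inequality, since they make a convex Lagrangian stationary and nonnegative at one point. With $s_l=\sum_{\pi(j)=l}u_jv_j$ the inequality reads

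$$u^tf(x)\ge s^th(x)\quad\text{for all }x\in X.\tag{1}$$

Any pair $(u,s)\ge0$ satisfying (1) is called a *cut*. Whether a pair is a cut is decided by a convex program of the type of Dinkelbach (1967), called a *subproblem*:

$$\text{Minimize }\ u^tf(x)-s^th(x)\quad\text{subject to }\ x\in X\qquad(u,s\ge0).$$

Theorem 2, the main result, constructs a certificate from a number of subproblems that is linear in the size of the best certificate at a somewhat finer accuracy. The loss, both in the count and in the accuracy, is polynomial in $k$ and $L$. Theorem 3 gives a corresponding lower bound for every convex problem. Theorem 4 shows that, with distinct denominators, certificates of the frontier alone cannot serve as the benchmark.

**Notation.** Vector inequalities are componentwise, $\mathbf 1$ is the vector of ones, $|p|$ is the sum of the entries of $p$, and $q_+$ is the positive part of $q$. Let $d=k+m$. Vectors of $R^d$ are written $y=(p,q)$ or $w=(u,s)$, with *first part* in $R^k$. We put

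$$z(x)=(f(x),h(x)),\qquad \langle w,y\rangle=u^tp-s^tq,\qquad y^\delta=((1+\delta)p,\,q).$$

We write $y'\succeq y$ if $p'\ge p$ and $q'\le q$. In that case $\langle w,y'\rangle\ge\langle w,y\rangle$ for all $w\ge0$. For $Y\subset R^d_+$ let

$$Y^\#=\{w\in R^d_+:\langle w,y\rangle\ge0\ \text{for all } y\in Y\},$$

$$C(Y)=\{y\in R^d: y\succeq \text{some nonnegative combination of elements of }Y\}.$$

Constants implied by $O(\cdot)$ in our results are absolute.

**Definition 1.** A finite set $S\subset X$ is a *primal $\delta$-base* if $z(x)^\delta\in C(z(S))$ for all $x\in X$. A finite set $T$ of cuts is a *dual $\delta$-base* if $w^\delta\in C(T)$ for every cut $w$. The least sizes of such sets are $N_P(\delta)$ and $N_D(\delta)$.

**Definition 2.** A finite set $S\subset X$ and a finite set $T$ of cuts form an *$\varepsilon$-certificate* if $y^\varepsilon\in C(z(S))$ for every $y\in T^\#$.

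This condition can be checked from the finite data $z(S)$ and $T$.

**Definition 3.** A *method* is a deterministic procedure that knows $k,m,\pi,M,\varepsilon$ and poses subproblems one after another. For each it receives an arbitrary optimal solution $x$, and its decisions depend only on the vectors $z(x)$. It *determines the frontier within $\varepsilon$* if it outputs a set $V$ with $(1+\varepsilon)U\subset V\subset U$, where $U=F(X)+R^k_+$.

**Remark 1.** As in Daskalakis et al. (2016), only subproblems are counted. The remaining work is done on explicit polyhedra in $R^d$, and we do not claim that it is polynomial in $k$.

## 2. Weak Duality Theorems

Let

$$A=C(z(X))\cap R^d_+,\qquad B=z(X)^\#,$$

so that $B$ is the set of cuts. Because the multipliers are not normalized, $A$ and $B$ are cones of the same kind, namely graphs of monotone processes in the sense of Rockafellar (1967). This symmetry will let one argument serve both problems. Let $W_0$ consist of the $d$ vectors $(e_j,0)$, $j\le k$, and $(M\mathbf 1,e_l)$, $l\le m$, where $e_j,e_l$ are unit vectors. Their determinant is $\pm1$.

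**Lemma 1.**

(a) For finite $Y\subset R^d_+$, we have $y\in C(Y)$ if and only if $\langle w,y\rangle\ge0$ for all $w\in Y^\#$.

(b) For nonempty $S\subset X$, each $y\in C(z(S))$ satisfies $y\succeq tz(x)$ for some $t\ge0$ and $x\in\operatorname{conv}S$.

(c) $A$ and $B$ are convex cones, and $\langle w,y\rangle\ge0$ for $w\in B$, $y\in A$. If $K$ is $A$ or $B$, then $C(K)\cap R^d_+=K$, and $(p,q)\in C(K)$ implies $(p,q_+)\in K$.

(d) $W_0\subset A\cap B$ and $A\cup B\subset W_0^\#$. Every $(p,q)\in W_0^\#$ satisfies $q_l\le M|p|$ for all $l$.

**Proof.** Part (a) is Farkas' lemma for the cone generated by $Y$, the $(e_j,0)$ and the $(0,-e_l)$. Part (b) follows from the convexity of $f$ and the concavity of $h$. Part (c) follows from the definitions. For (d), the bounds $1\le f_j,h_l\le M$ give $W_0\subset A\cap B$, and the rest follows from (c) and the definition of $W_0^\#$. □

**Theorem 1.** (Weak Duality). Let $(S,T)$ be an $\varepsilon$-certificate. Then $S$ is a primal and $T$ a dual $\varepsilon$-base, so that $|S|\ge N_P(\varepsilon)$ and $|T|\ge N_D(\varepsilon)$. Moreover, for each $x\in X$ there is an $x'\in\operatorname{conv}S$ with $F(x')\le(1+\varepsilon)F(x)$.

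**Proof.** Since $z(X)\subset T^\#$, the set $S$ is a primal $\varepsilon$-base. A cut $w$ lies in $z(S)^\#$, so $\langle w^\varepsilon,y\rangle=\langle w,y^\varepsilon\rangle\ge0$ for all $y\in T^\#$. Lemma 1(a) gives $w^\varepsilon\in C(T)$.

By Lemma 1(b), $tf(x')\le(1+\varepsilon)f(x)$ and $th(x')\ge h(x)$ for some $t>0$ and $x'\in\operatorname{conv}S$. Dividing gives the last claim. □

**Corollary 1.** For $\delta>0$ the numbers $N_P(\delta)$ and $N_D(\delta)$ are finite. If $S$ is a primal $\delta$-base, then $N_D(\delta)$ is at most the number of extreme rays of $z(S)^\#$.

**Proof.** Divide $[1,M]^d$ into boxes in which each coordinate varies by a factor of at most $\sqrt{1+\delta}$. One point from each box that meets $z(X)$ gives a primal $\delta$-base.

Let $S$ be any such base, and let $w$ run over generators of the extreme rays of $z(S)^\#$. Each $w^\delta$ is a cut, because $\langle w^\delta,z(x)\rangle=\langle w,z(x)^\delta\rangle\ge0$. By Lemma 1(a), these cuts and $S$ form a $\delta$-certificate. □

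## 3. Strong and Converse Theorems

Let $0<\varepsilon\le1$ and $L=\log(2kM/\varepsilon)$. In this section $K$ is either of the cones $A,B$, and $K'$ is the other.

We use the theorem of Grünbaum (1960): a closed half-space that misses the centroid of a convex body contains at most the fraction $1-1/e$ of its volume. The next lemma is an instance of the centroid method of Levin (1965) and Newman (1965).

**Lemma 2.** Given $y=(p,q)\in R^d$ and a slack $\sigma>0$, one can carry out a *$K$-test* with one of two outcomes:

- it *fails*, and returns $w\in K'$ with $\langle w,y\rangle<0$;
- it *passes*, and $y+(\sigma\mathbf 1,0)\in C(K)$.

If $p$ has a negative entry, the test fails at no cost. Otherwise it uses $O\big(d\log(dM(1+|p|/\sigma))\big)$ subproblems. When an $A$-test passes, $y+(\sigma\mathbf 1,0)\in C(z(S))$ for a set $S$ of solutions that it has received.

**Proof.** If $p_j<0$, return $(e_j,0)$. Now let $p\ge0$. It suffices to test $(p,q_+)$, because in a returned vector $(u,s)$ we may replace $s_l$ by $0$ whenever $q_l<0$. So let $y\ge0$. For $K=B$, one subproblem either shows that $y$ is a cut or gives $z(x)\in A$ with $\langle z(x),y\rangle<0$.

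Let $K=A$. Start with a set $S$ consisting of one feasible point, and put

$$Z_0=\{w\in z(S)^\#:|u|\le1\},\qquad Z=\{w\in Z_0:\langle w,y\rangle\le0\}.$$

Among the $w\ge0$ with $|u|\le1$, the set $Z_0$ contains those with all $s_l\le|u|/(mM)$, and is contained in those with all $s_l\le M|u|$. Hence its volume varies by a factor of at most $(mM^2)^m$ as $S$ grows.

If $y+(\sigma\mathbf 1,0)\in C(z(S))$, the test passes. Otherwise Lemma 1(a) gives $w^*\in Z_0$ with $\langle w^*,y\rangle<-\sigma$. With $\lambda=\sigma/(\sigma+|p|)$ we have $(1-\lambda)w^*+\lambda Z_0\subset Z$, so

$$\operatorname{vol}Z\ge\lambda^d\operatorname{vol}Z_0.\tag{2}$$

The centroid $w$ of $Z$ is an interior point, so $\langle w,y\rangle<0$. Solve the subproblem for $w$. If $w$ is a cut, return it. If not, add the solution to $S$ and repeat. Each repetition multiplies $\operatorname{vol}Z$ by at most $1-1/e$, so (2) gives the stated bound. □

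We now fix

$$\gamma=\frac{\varepsilon}{16},\quad R_0=\frac{2kM^2}{\gamma},\quad \theta=\frac1{16kR_0M},\quad \Lambda=\frac{2d^2M^3}{\gamma\theta},\quad \nu=\lceil2d\log_2\Lambda\rceil,\quad \kappa=\frac1{16d},$$

and

$$\delta=\frac{\kappa^2\gamma}{11\nu}.\tag{3}$$

Then $\log\Lambda=O(L)$, $2d\le\nu=O(dL)$ and $\varepsilon/\delta=O(k^3L)$. Define linear maps

$$E(p,q)=(p+\theta|p|\mathbf 1,\,0),\qquad H_t=I+tE,\qquad H=H_\gamma .$$

They are symmetric for $\langle\cdot,\cdot\rangle$, since $\langle w,Ey\rangle=u^tp+\theta|u||p|$. The term in $\theta$ keeps the potential below bounded, and it will be removed at the end.

The next lemma is the main step. Without knowing any optimal base, it finds a small region that must contain a member of *every* base, and it encloses that region using $2d$ vectors.

**Lemma 3.** Let $a\in W_0^\#$ and $y_0\in K$ satisfy $\langle a,H_{2\gamma}y_0\rangle<0$. With $O(d^5L^3)$ subproblems one can find a set $Y\subset K$ of at most $2d$ vectors with the following property. If $Y^*\subset K$ is finite and $y^\delta\in C(Y^*)$ for all $y\in K$, then some $y^*\in Y^*$ satisfies

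$$\langle a,Hy^*\rangle<0\qquad\text{and}\qquad Hy^*\in C(Y).$$

**Proof.** By Lemma 1(d), we may scale $a$ so that its first part has sum $1$. Put

$$\alpha(y)=\gamma\langle a,Ey\rangle,\qquad \beta(y)=-\langle a,Hy\rangle .$$

The hypothesis says that $\beta(y_0)>\alpha(y_0)$. For $y=(p,q)\in K$ and $w=(u,s)\in K'$, Lemma 1(c),(d) gives

$$\alpha(y)\ge\gamma\theta|p|,\qquad \beta(y)\le mM^2|p|,\qquad \gamma\theta|u||p|\le\langle w,Hy\rangle\le2|u||p|.\tag{4}$$

In particular, $\langle w,Hy\rangle>0$ when $w$ and $y$ are nonzero.

*States.* A state consists of $\bar y=(\bar p,\bar q)\in K$ and linearly independent $w_1,\dots,w_d\in K'$, scaled so that

$$\beta(\bar y)=1,\qquad \langle w_i,H\bar y\rangle=1\quad(i=1,\dots,d).$$

Its potential is

$$\Pi=\alpha(\bar y)^\nu/\Delta,\qquad \Delta=|\det(w_1,\dots,w_d)|.$$

By (4), $|\bar p|\ge1/(mM^2)$. Hence the first part of each $w_i$ has sum at most $mM^2/(\gamma\theta)$, and by Lemma 1(d) the Euclidean norm of $w_i$ is at most $\Lambda$. With Hadamard's inequality we get, in every state,

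$$\alpha(\bar y)\ge\Lambda^{-1},\qquad \Delta\le\Lambda^d,\qquad \Pi\ge\Lambda^{-\nu-d}.\tag{5}$$

We start with $\bar y=y_0/\beta(y_0)$ and suitable multiples of the vectors of $W_0$. Then $\alpha(\bar y)<1$, so $|\bar p|<1/(\gamma\theta)$ and $\langle w,H\bar y\rangle\le\Lambda$ for $w\in W_0$. Thus initially $\Delta\ge\Lambda^{-d}$ and $\Pi\le\Lambda^d$. The potential will only decrease. So $\alpha(\bar y)^\nu=\Pi\Delta\le\Lambda^{2d}\le2^\nu$ at all times, that is,

$$\alpha(\bar y)\le2.\tag{6}$$

For a given state define the linear functions

$$t_0(y)=\frac{\alpha(y)}{\alpha(\bar y)},\qquad t_i(y)=\langle w_i,Hy\rangle\quad(1\le i\le d),$$

$$G=\nu(t_0-\beta)+\sum_{i=1}^d(t_i-\beta),\qquad g_i^\pm=G\pm\kappa(t_i-\beta)+2\kappa^2\beta .$$

The functions $t_0,\dots,t_d$ are nonnegative on $K$ and equal $1$ at $\bar y$. Each of $t_0,\dots,t_d,-\beta$ has the form $\langle w,\cdot\rangle$ with $w\ge0$. The functions $g_i^\pm$ and $G-\kappa^2\beta$ are positive combinations of these, so they have the same form. If one of them is negative at $y\in K$, then $\beta(y)>0$.

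*First move.* Apply the $K'$-test, with slack $\kappa^2\gamma\theta/4$, to the $2d$ vectors representing the $g_i^\pm$. Their first parts have sum $O(\nu\Lambda)$, so each test costs $O(dL)$ subproblems.

Suppose a test fails. We obtain $y\in K$ with $g_i^\pm(y)<0$, and scale it so that $\beta(y)=1$. Replace $\bar y$ by $y$ and each $w_l$ by $w_l/t_l(y)$. This multiplies $\Pi$ by $t_0(y)^\nu\prod_{l\ge1}t_l(y)$. For $t>0$ and $|\lambda|\le\frac12$,

$$\log t\le(1+\lambda)(t-1)+\lambda-\log(1+\lambda)\le(1+\lambda)(t-1)+\lambda^2 .$$

Use this with $\lambda=\pm\kappa$ for $t_i$ and with $\lambda=0$ for the other factors. It gives

$$\nu\log t_0(y)+\sum_{l\ge1}\log t_l(y)\le g_i^\pm(y)-\kappa^2<-\kappa^2 .$$

So $\log\Pi$ falls by at least $\kappa^2$, and we begin the first move again.

If all the tests pass, then (4) and (6) give

$$g_i^\pm(y)\ge-\tfrac14\kappa^2\gamma\theta|p|\ge-\tfrac12\kappa^2t_0(y)\qquad\text{for all }y\in K,\tag{7}$$

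and we go on to the second move.

*Second move.* Define $b_1,\dots,b_d\in R^d$ by $\langle w_i,b_i\rangle=1$ and $\langle w_i,b_l\rangle=0$ for $l\ne i$. Apply the $K$-test, with slack $\gamma\theta|\bar p|/2$, to the $2d$ vectors

$$H_{\gamma/2}\bar y\pm\tfrac14b_i .$$

If one of them has a negative entry in its first part, test it first; it fails at no cost. Otherwise each first part has sum at most $4|\bar p|$, because the two vectors with index $i$ add up to $2H_{\gamma/2}\bar y$. Each test then costs $O(dL)$ subproblems.

Suppose a test with index $i$ fails and returns $w\in K'$. Then

$$|\langle w,b_i\rangle|>4\langle w,H_{\gamma/2}\bar y\rangle\ge2\langle w,H\bar y\rangle .$$

Scale $w$ so that $\langle w,H\bar y\rangle=1$, and put it in place of $w_i$. Since $w=\sum_l\langle w,b_l\rangle w_l$, this more than doubles $\Delta$. We then return to the first move.

If all the tests pass, we stop. The vectors $H\bar y\pm\frac14b_i$ are obtained from the tested vectors by adding $\frac\gamma2E\bar y$, which covers the slack. So they lie in $C(K)$. Replace their second parts by the positive parts, and call the resulting set $Y$. By Lemma 1(c),

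$$Y\subset K,\qquad H\bar y\pm\tfrac14b_i\in C(Y)\quad(i=1,\dots,d).\tag{8}$$

*Cost.* By (5), $\log\Pi$ can fall by at most $(\nu+2d)\log\Lambda=O(dL^2)$ in total. So there are $O(d^3L^2)$ states. Each needs at most $4d$ tests, which gives $O(d^5L^3)$ subproblems.

*The final state.* We have $\bar y^\delta=\bar y+\delta(\bar p,0)$. For $w\ge0$,

$$\langle w,H(\bar p,0)\rangle\le(1+\gamma)\langle w,E\bar y\rangle .$$

Also $\gamma\langle w_i,E\bar y\rangle\le t_i(\bar y)=1$, and $\gamma\langle a,E\bar y\rangle\le2$ by (6). Therefore

$$t_0(\bar p,0)=1,\qquad t_i(\bar p,0)\le2/\gamma,\qquad-\beta(\bar p,0)\le4/\gamma .$$

The function $G-\kappa^2\beta$ equals $-\kappa^2$ at $\bar y$. Using $\nu\ge2d$ and (3), we obtain

$$(G-\kappa^2\beta)(\bar y^\delta)\le-\kappa^2+\delta\Big(\nu+\frac{2d}\gamma+\frac{4(\nu+d+\kappa^2)}\gamma\Big)\le-\kappa^2+\frac{10\nu\delta}\gamma<0 .$$

This function is represented by a nonnegative vector, and $\bar y^\delta\in C(Y^*)$. So it is negative at some $y^*\in Y^*$. Hence $\beta(y^*)>0$, which is the first assertion.

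For the second assertion we may scale $y^*$ so that $\beta(y^*)=1$. Then $G(y^*)<\kappa^2$. In particular, $\nu t_0(y^*)<\nu+d+\kappa^2\le2\nu$. Now (7) gives

$$\pm\kappa\,(t_i(y^*)-1)\ge-\kappa^2-2\kappa^2-G(y^*)\ge-4\kappa^2 ,$$

so $\sum_{i\ge1}|t_i(y^*)-1|\le4\kappa d=\frac14$. Expanding in the basis $b_1,\dots,b_d$,

$$Hy^*=H\bar y+\sum_{i=1}^d(t_i(y^*)-1)\,b_i .$$

This is a convex combination of the vectors in (8). Thus $Hy^*\in C(Y)$. □

**Remark 2.** The potential is modelled on that of Karmarkar (1984). Exchanging one vector so as to double a determinant is the device used for barycentric spanners by Awerbuch and Kleinberg (2008).

The next lemma rounds very small multipliers to zero.

**Lemma 4.** From a finite set $T_0$ of cuts one can construct, without subproblems, a set $T$ of at most $|T_0|$ cuts with the following property. If $(p,q)\in T^\#$ and $\max_lq_l=1$, then $((1+\gamma)\hat p,q)\in T_0^\#$, where $\hat p_j=\min(p_j,R_0)$.

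**Proof.** Let $\tau=\gamma/(2kM)$, so that $\tau R_0=M$. For $(u,s)\in T_0$, obtain $u'$ from $u$ by setting to zero the entries smaller than $\tau|u|$. Put $((1+\gamma)u',s)$ into $T$. This is a cut, because on $X$

$$(u-u')^tf(x)\le k\tau M|u|=\tfrac12\gamma|u|\le\gamma|u'|\le\gamma\,u'^tf(x).$$

If $u'_j>0$ and $p_j>R_0$ for some $j$, then $u^t\hat p\ge M|u|\ge|s|\ge s^tq$, where the middle inequality follows from (1). Otherwise $(1+\gamma)u^t\hat p\ge(1+\gamma)u'^tp\ge s^tq$. □

**Theorem 2.** (Strong Duality). Let $0<\varepsilon\le1$, and let $\delta$ be given by (3), so that $\varepsilon/\delta=O(k^3L)$. There is a method that, for every problem (VFP), determines the frontier within $\varepsilon$ and finds an $\varepsilon$-certificate $(S,T)$ with

$$|S|\le2d\,N_P(\delta)+1,\qquad |T|\le2d\,N_D(\delta)+d .$$

The number of subproblems that it solves is

$$O\big(k^5L^3\,(N_P(\delta)+N_D(\delta))\big).$$

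**Proof.** Obtain one feasible point from any subproblem. We maintain finite sets $Y_A\subset A$ and $Y_B\subset B$, both initially equal to $W_0$. As long as there are $a\in Y_A^\#$ and $a'\in Y_B^\#$ with

$$\langle H_{2\gamma}a,H_{2\gamma}a'\rangle<0,\tag{9}$$

we solve the subproblem for $H_{2\gamma}a$ and perform one of the following rounds.

- *Primal round.* If $H_{2\gamma}a$ is not a cut, the solution $x$ satisfies $\langle a,H_{2\gamma}z(x)\rangle<0$. Apply Lemma 3 with $K=A$ and $y_0=z(x)$, and add $Y$ to $Y_A$.
- *Dual round.* If $H_{2\gamma}a$ is a cut, apply Lemma 3 with $K=B$, with $a'$ in place of $a$, and with $y_0=H_{2\gamma}a$. Its hypothesis is (9). Add $Y$ to $Y_B$.

*Number of rounds.* Let $S^*$ be a smallest primal $\delta$-base. Then $Y^*=z(S^*)$ is admissible in Lemma 3 for $K=A$. In a primal round the lemma yields $y^*\in Y^*$ with $\langle a,Hy^*\rangle<0$. Since $a\in Y_A^\#$, the vector $Hy^*$ lies outside $C(Y_A)$ before the round. It lies in $C(Y_A)$ ever after. So there are at most $N_P(\delta)$ primal rounds. The same argument with a smallest dual $\delta$-base allows at most $N_D(\delta)$ dual rounds. As $d\le2k$, this proves the bound on the subproblems.

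*The sets $S$ and $T$.* Let $S_0$ be the set of all solutions received. By Lemma 2 and the construction of $Y$, we have $Y_A\subset C(z(S_0))$. By Lemma 1(b), each $y\in Y_A$ satisfies $y\succeq tz(x)$ for some $t\ge0$ and a known $x\in\operatorname{conv}S_0$. A single point serves for all of $W_0$. Let $S$ consist of these points, so that $C(Y_A)\subset C(z(S))$. Let $T$ be obtained from $Y_B$ by Lemma 4. The sizes are as stated.

*The certificate.* Let $(p,q)\in T^\#$. If $q=0$, then $(p,q)^\varepsilon\succeq0$ lies in $C(z(S))$. Otherwise scale so that $\max_lq_l=1$. By Lemma 4, $a'=((1+\gamma)\hat p,q)\in Y_B^\#$. Since (9) has no solution, Lemma 1(a) gives

$$H_{2\gamma}^2a'\in C(Y_A)\subset C(z(S)).$$

For $p'\ge0$, the first part of $H_{2\gamma}^2(p',q)$ is at most $(1+2\gamma)^2p'+8\gamma\theta|p'|\mathbf 1$. Here $|p'|=(1+\gamma)|\hat p|\le2kR_0$. So there are $\mu_x\ge0$, $x\in S$, with

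$$\sum_x\mu_xf(x)\le(1+2\gamma)^3p+\frac\gamma M\mathbf 1,\qquad\sum_x\mu_xh(x)\ge q .$$

The second inequality gives $\sum_x\mu_x\ge1/M$, and hence $\sum_x\mu_xf(x)\ge\mathbf 1/M$. The first then gives

$$\sum_x\mu_xf(x)\le\frac{(1+2\gamma)^3}{1-\gamma}\,p\le e^{8\gamma}p\le(1+\varepsilon)p .$$

Thus $(S,T)$ is an $\varepsilon$-certificate.

The same argument applies to $(S_0,T)$. Let $V$ be the set of vectors that lie above the ratio vector of some convex combination of $z(S_0)$. Then $(1+\varepsilon)U\subset V$ because $S_0$ is a primal $\varepsilon$-base, and $V\subset U$ by Lemma 1(b). □

By Theorem 1, a procedure that gains one point and one cut from each subproblem needs at least $\frac12(N_P(\varepsilon)+N_D(\varepsilon))$ subproblems to assemble a certificate. For convex problems, a similar bound holds even if no certificate is demanded.

**Theorem 3.** (Converse). Consider problems with $m=1$ and $h\equiv1$. Suppose that a method determines the frontier within $\varepsilon\le1$ for all such problems with values in $[1,M']$, where $M'=64kM^2/\varepsilon$. Then on *every* such problem with values in $[1,M]$ it solves at least

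$$\tfrac12\big(N_P(2\varepsilon)+N_D(2\varepsilon)-k\big)$$

subproblems.

**Proof.** Suppose it solves $n$ subproblems. Clearly $n\ge1$. Let $S$ be the set of solutions. A subproblem with weights $u$ and solution $x$ yields the cut $(u,u^tf(x))$. Let $T_0$ consist of these cuts and the $k$ cuts $(e_j,1)$.

Let $(p,1)\in T_0^\#$ with $p\le M'\mathbf 1$. The answers received are also valid for minimizing the identity map over $\operatorname{conv}f(S)$, and over $\operatorname{conv}(f(S)\cup\{p\})$. The output must be correct for both problems. Hence $(1+\varepsilon)p\in\operatorname{conv}f(S)+R^k_+$.

Now obtain $T$ from $T_0$ by Lemma 4. We have $(1+\gamma)R_0\le M'$ and $(1+\varepsilon)(1+\gamma)\le1+2\varepsilon$. So $(S,T)$ is a $2\varepsilon$-certificate with $|S|+|T|\le2n+k$, and Theorem 1 applies. □

**Remark 3.** Replacing $M$ by $M'$ changes $L$ by a constant factor, so Theorems 2 and 3 can be applied to the same class of methods. The upper bound involves the accuracy $\delta$ and the lower bound the accuracy $2\varepsilon$. We do not know whether the factor between them can be made constant.

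## 4. An Impossibility Theorem for Distinct Denominators

For $m>1$ a certificate approximates all cuts, including those that do not touch the frontier. One may ask for less.

**Definition 4.** A finite set $S\subset X$ and a finite set $T$ of cuts form a *frontier $\eta$-certificate* if for every $(p,q)\in T^\#$ with $q>0$ there is a nonzero nonnegative combination $(p',q')$ of $z(S)$ with

$$p'_j/q'_{\pi(j)}\le(1+\eta)\,p_j/q_{\pi(j)}\quad\text{for all } j.$$

For $m=1$ this is the same as Definition 2. For $m=k$ it is too weak to be a benchmark.

We use two standard estimates, in which $\|\cdot\|$ is the Euclidean norm.

- If $o$ is uniform on the unit sphere of $R^r$ and $0<t<1$, then $|g^to|>t\|g\|$ has probability at most $2e^{-rt^2/2}$ (Ball, 1997).
- If $\omega$ is uniform on $\{-1,1\}^r$, $\|\xi\|\le\rho$ and $t>0$, then $\omega^t\xi>t$ has probability at most $e^{-t^2/(2\rho^2)}$ (Hoeffding, 1963).

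Hiding a spike on a ball by such estimates is a familiar device in oracle lower bounds; see Brieden et al. (2001).

**Theorem 4.** Let $k=m$ be even, $0<\eta\le1/12$, $M=3k^4/\eta^2$ and $\varepsilon=1/(16k)$. Consider any method that determines the frontier within $\varepsilon$ for all problems with these parameters. Then there is such a problem, with linear numerators and denominators, for which

(a) a frontier $\eta$-certificate with $2k$ points and $2k$ cuts exists, and

(b) for some choice of optimal solutions, the method solves at least $k^{-1}e^{\sqrt k/23}$ subproblems.

**Proof.** Let $r=k/2$ and $\lambda=k/\eta$. The variables are $(p,q)\in R^{2k}$, with $f=p$ and $h=q$. Put $\tilde p=p-(k+1)q$, and call $\tilde p_j/q_j$ the *reduced ratios*. Group the objectives into $r$ pairs, and write the coordinates of a pair as a block $[\tilde p_+,\tilde p_-;q_+,q_-]$.

For $\xi\in[-k,k]^r$, let $P(\xi)$ have $i$th block $[\xi_i,-\xi_i;1,1]$. Let $D_i^+$ and $D_i^-$ vanish outside block $i$, where they equal

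$$[\lambda,-k;\lambda,1]\qquad\text{and}\qquad[-k,\lambda;1,\lambda].$$

For a compact convex set $\Phi$ with $0\in\Phi\subset[-k,k]^r$, let $X(\Phi)$ be the convex hull of $P(\Phi)$ and the $k$ points $P(0)+k\lambda D_i^\pm$. On this set the ratios lie in $[1,2k+1]$ and the denominators in $[1,1+k\lambda^2]$. So all values lie in $[1,M]$.

Let $\Phi_0$ be the ball about $0$ of radius $\rho=r^{3/4}/\sqrt2$. For an orthonormal basis $o_1,\dots,o_r$ and a sign vector $\omega$, put

$$\Phi_1=\operatorname{conv}\big(\Phi_0\cup\{\pm ko_1,\dots,\pm ko_r\}\big),\qquad \Phi_2=\{\xi\in\Phi_0:\omega^t\xi\le r/4\}.$$

The convex hull of the $\pm ko_i$ contains the ball of radius $2\sqrt r$, and hence the cube $[-2,2]^r$.

*A small certificate for $X(\Phi_1)$.* Let $S$ consist of the points $P(\pm ko_i)$ and $P(0)+k\lambda D_i^\pm$. Let $T$ consist of four inequalities for each block:

$$\tilde p_++\tilde p_-\ge(1-\eta)q_+-q_-,\qquad \tilde p_++\tilde p_-\ge-q_++(1-\eta)q_-,\qquad \tilde p_\pm\ge-kq_\pm .\tag{10}$$

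They hold at every $P(\xi)$ and every $D_i^\pm$, and in the variables $(p,q)$ they are cuts.

Let $(p,q)\in T^\#$ with $q>0$, and let $v_+,v_-\ge-k$ be the reduced ratios of a block. Suppose that both are less than $1-\eta$. We claim that $v_++v_-+2\eta\ge0$. If not, some $t\in[-1,1]$ satisfies $v_++\eta<t<-v_--\eta$. Combining the first two inequalities of (10) with weights $(1\pm t)/2$ gives

$$q_+v_++q_-v_-\ge q_+(t-\eta)+q_-(-t-\eta)>q_+v_++q_-v_-,$$

which is impossible.

In such a block put $\xi_i=v_++\eta$. Then $|\xi_i|\le1$ and $-\xi_i\le v_-+\eta$. Let $J$ be the set of the other blocks. For $i\in J$ put $\xi_i=0$, and let $D_i=D_i^+$ if $v_+\ge1-\eta$ and $D_i=D_i^-$ otherwise. Consider

$$y=P(\xi)+\lambda\sum_{i\in J}D_i .$$

In a block of $J$, its two reduced ratios are at most $1$ and at most $-k+\eta$. So every ratio of $y$ exceeds the corresponding ratio of $(p,q)$ by at most $\eta$. The latter ratios are at least $1$, so the relative error is also at most $\eta$. Finally,

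$$ky=\sum_{i\in J}\big(P(0)+k\lambda D_i\big)+(k-|J|)\,P(\xi'),\qquad \xi'=\frac{k\,\xi}{k-|J|}\in[-2,2]^r .$$

Thus $y$ is a nonnegative combination of $S$. This proves (a) for $X(\Phi_1)$.

*The frontiers of $X(\Phi_1)$ and $X(\Phi_2)$ differ.* In block $i$ put $u_\pm=1\mp\omega_i/2$ and $v_\pm=\pm\omega_i/2+1/8$. Consider the linear function $\sum_ju_j(\tilde p_j-v_jq_j)$.

At $P(\xi)$ it equals $r/4-\omega^t\xi$. At $D_i^\pm$ it is at least $\frac3{16}\lambda-\frac32(k+\frac58)\ge0$. So it is nonnegative on $X(\Phi_2)$, and no point of $X(\Phi_2)$ has all reduced ratios strictly below $v$.

On the other hand, $P(\omega/2)\in X(\Phi_1)$ has reduced ratios $v-\frac18\mathbf 1$. Multiplying its ratios by $1+\varepsilon$ raises them by at most $\varepsilon(k+\frac32)<\frac18$. Hence no output is correct for both problems.

*The method cannot tell them apart.* Let $n$ be the largest integer less than $k^{-1}e^{\sqrt k/23}$. Run the method on $X(\Phi_0)$ for at most $n$ subproblems. Answer each with a point $P(\xi)$, $\xi\in\Phi_0$, or a point $P(0)+k\lambda D_i^\pm$.

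At $P(\xi)$, the objective of a subproblem is affine in $\xi$, say with linear part $g$. The answer remains optimal for $X(\Phi_1)$ if $k|g^to_i|\le\rho\|g\|$ for all $i$. For a random orthonormal basis this fails with probability at most $ke^{-\sqrt r/16}$.

An answer remains optimal for $X(\Phi_2)$ unless it is a point $P(\xi)$ with $\omega^t\xi>r/4$. For random $\omega$ this has probability at most $e^{-\sqrt r/16}$.

Since $\sqrt r/16\ge\sqrt k/23$, some basis and some $\omega$ make all the answers valid for both problems. So the method cannot stop within $n$ subproblems on $X(\Phi_1)$. □

**Remark 4.** Take $k\ge4$ and $\eta=2^{-k}$. Then $L=O(k)$, while $\varepsilon/\eta$ is exponentially large. So no version of Theorem 2 with losses polynomial in $k$ and $L$ holds for frontier certificates, even if the size of the certificate is allowed to enter polynomially.

## 5. Particular Cases

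(a) Let $m=1$. This includes every convex multiobjective program with values in $[1,M]$, for which $h\equiv1$ and the subproblems are weighted sums. The set $U$ is convex, and a cut is a half-space $\{v:u^tv\ge s\}$ containing it. A primal $\delta$-base is exactly a $\delta$-convex Pareto set in the sense of Diakonikolas and Yannakakis (2008).

Let $\delta$ be as in (3). Suppose that some polyhedron $Q=Q+R^k_+$, unknown to the method, has $n_0$ vertices and $n_1$ facets and satisfies $(1+\delta)U\subset Q\subset U$. Feasible points dominating its vertices, together with its facet inequalities relaxed by the factor $1+\delta$, form a $\delta$-certificate. So the frontier is determined within $\varepsilon$ by

$$O\big(k^5L^3(n_0+n_1)\big)$$

subproblems, however complicated it is at finer scales.

(b) Let $m=1$ and $k=3$. The cone $C(z(S))\subset R^4$ is pointed and has at most $|S|+4$ generators. By Euler's relation it has at most $2|S|+4$ facets, so Corollary 1 gives $N_D(\delta)\le2N_P(\delta)+4$. Theorem 2 therefore finds an $\varepsilon$-convex Pareto set with $O(L^3N_P(\delta))$ subproblems, where $\varepsilon/\delta=O(L)$.

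This is a guarantee for three objectives against the benchmark of Daskalakis et al. (2016), taken at the finer accuracy $\delta$. For two objectives their bound is stronger than ours.

(c) Let the feasible set be finite, as in a combinatorial problem, and let $X$ be the convex hull of its vectors $(f,h)$. A subproblem is then the corresponding single-objective problem, and Theorem 2 applies whenever that problem can be solved exactly. By Carathéodory's theorem, each point of $S$ is a mixture of at most $d+1$ of the original solutions.
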